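# Nonparametric Estimation of Abundance with Paired and Unpaired Marks: How Many Pairs Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a population whose members are sampled independently with unknown, unequal probabilities and are recognized by marks, such as left and right footprints. Marks of the same kind are matched without error. Marks of different kinds can be matched only through records that show them together. Suppose there are $n$ paired records and $n_X$ and $n_Y$ unpaired records of the two kinds, $N$ in all. We show that, when abundances are measured on the critical scale $1/(N\log N)$, the limiting minimax risk for every continuous loss with a compact action space is that of a complete sample of size

$$N^*=\max\{\,n+n_X,\ \ n+n_Y,\ \ N\log n/\log N\,\}.$$

Thus, for $n_X=n_Y$, the second mark is useless to first order when $n\le\sqrt N$, while $N^{1-o(1)}$ pairs are as good as pairing every record. The same $N^*$ governs the minimax error for population size when all sampling probabilities are at least $1/k$ and $k/\log k\lesssim N\ll k\log k$. We also find the minimax exponent for the expected number of individuals in a survey whose size is a fixed multiple of $N$. There the auxiliary mark can improve the rate by a power of $N$. The results are proved for any fixed number of marks and arbitrary numbers of records of each pattern, with marks missing completely at random.

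## 1 Introduction

Individual tigers can be recognized from their pugmarks (Sharma et al., 2005). Some trails show both hind pugs, while others show only one. Sengupta, Bandyopadhyay and Bose (2009) note that tiger counts in India rest on the left mark, and ask how the other mark can be put to use. They construct kernel density estimators from paired and unpaired observations, and prove an improvement for normal populations when the conditional density is known. They argue that a gain in practice needs strong dependence and enough pairs. How many pairs are enough, and how large the gain can be, are left open. We answer both questions for the counting problem that motivates their work.

The same data arise when animals are photographed from one flank or the other. A left view and a right view can be ascribed to one animal only if another record shows them together. Methods for such data include those of Hiby et al. (2013), Bonner and Holmberg (2013), McClintock (2015) and Augustine et al. (2018). These rest on parametric models for capture probabilities. We know of no minimax theory for these data under nonparametric heterogeneity.

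For records that identify the animal completely, there is a large literature going back to Good and Toulmin (1956). Valiant and Valiant (2011) showed that order $k/\log k$ records are necessary and sufficient to estimate the size of a population with probabilities at least $1/k$, to within a small fixed fraction of $k$. Wu and Yang (2019) found the dependence on the accuracy up to constants. Orlitsky et al. (2016) studied extrapolation to a larger survey, and Polyanskiy and Wu (2019) found its minimax exponent; see also Eriksson (2026). Their lower bounds use the fact that each animal contributes one observed count. In our setting an animal may appear as several dependent fragments whose correspondence is lost. This resembles the broken sample problem (Bai and Hsing, 2005; Jiao et al., 2025), where the aim is to detect a specified dependence.

We use the following model. A population consists of finitely many animals. Animal $i$ has sampling probability $p_i>0$, with $\sum_ip_i=1$, and $m$ marks $x_{i1},\ldots,x_{im}\in[0,1]$. Distinct animals have distinct marks of each kind. Otherwise the marks are arbitrary and unknown. For a nonempty $S\subseteq\{1,\ldots,m\}$, a *record of pattern $S$* is obtained by drawing $i$ from $p$ and observing $(x_{il})_{l\in S}$. We distinguish three types of data.

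(i) *General data.* There are $n_S$ records of each pattern $S$, all independent, and $N=\sum_Sn_S$.

(ii) *Complete data.* Every record shows all the marks.

(iii) *Bilateral data.* Here $m=2$, with $n=n_{\{1,2\}}$, $n_X=n_{\{1\}}$ and $n_Y=n_{\{2\}}$. This is the type $D_{n,n_X,n_Y}$ of Sengupta et al. (2009).

In (iii), each mark determines the other, so the dependence is as strong as possible. If the conditional distribution were known, every record would be complete. Any loss is therefore the cost of learning that distribution. Throughout, $m$ is fixed, procedures may be randomized, and suprema over populations include the marks.

Section 2 gives an unbiased estimator based on the animals whose marks have been linked, together with a converse which shows that the unlinked fragments cannot improve on it. Section 3 establishes the equivalent sample size. Section 4 treats population size and extrapolation. Section 5 works out some designs, and Section 6 discusses the limits of the results. All proofs are collected in the Appendix.

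## 2 Estimation from partially linked records

Fix a scale $k$ and call $\lambda_i=kp_i$ the *rate* of animal $i$. The *abundance distribution* is

$$\mu_p=\sum_ip_i\,\delta_{kp_i}.$$

It determines the marginal mass function of any mark up to relabelling. Let $\mathcal P_{k,a}$ be the set of populations with all $kp_i\ge a$. Let $\mathcal M_a$ be the compact space of probability measures on $[a,\infty]$ with the weak topology. We write $\mathrm{poi}(j;x)=e^{-x}x^j/j!$.

### 2.1 Linked sets of marks

Let $U$ be a nonempty set of marks. A family $\mathcal F$ of patterns *links* $U$ if the graph on $U$, in which two marks are adjacent when some member of $\mathcal F$ contains both, is connected. Define

$$N_U=\sum_{S\cap U\ne\emptyset}n_S,\qquad \kappa_U=\max_{\mathcal F\text{ links }U}\ \prod_{S\in\mathcal F}\frac{n_S}{N},\qquad M_U=\max(1,N\kappa_U).\tag{2.1}$$

A single mark is linked by the empty family, so it has $M_U=N$. A minimal linking family has at most $m-1$ members, each containing at least two marks of $U$. For $|U|\ge2$, the quantity $N\kappa_U$ is the order of the expected number of animals whose records link $U$, in a population of $N$ equally likely animals.

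Put

$$N^*=\max_U\ N_U\frac{\log M_U}{\log N},\qquad A_k=\frac{N^*\log N}{k}.\tag{2.2}$$

Then $N/m\le N^*\le N$. For complete data $N^*=N$. For bilateral data $N^*$ is as in the abstract, with the last entry read as zero if $n=0$.

### 2.2 An unbiased estimator

We first pass to Poisson sample sizes. Put $t_S=(n_S-n_S^{2/3})/k$ if $n_S\ge(\log N)^6$, and $t_S=0$ otherwise. Retain an independent Poisson$(kt_S)$ number of records of each pattern $S$. By Bernstein's inequality, the supply runs out with probability at most $2^m\exp\{-(\log N)^2/2\}$. This is negligible in all our upper bounds, since the losses are bounded once estimates are truncated to the range of the target.

For upper bounds we may therefore use the *Poisson model*, in which animal $i$ leaves independent Poisson$(t_S\lambda_i)$ numbers of records. Write

$$t=\sum_St_S,\qquad \tau_U=\sum_{S\cap U\neq\emptyset}t_S=\frac{N_U-o(N)}{k}.$$

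For $j\ge1$, let $\Psi_{U,j}$ be the number of animals that have exactly $j$ records meeting $U$, and for which the patterns of these records link $U$. This count is observable. One erases the marks outside $U$, joins records that share a mark, and counts the groups of size $j$ that show all of $U$. We have

$$E\Psi_{U,j}=q_U(j)\sum_i\mathrm{poi}(j;\tau_U\lambda_i),\tag{2.3}$$

where $q_U(j)$ is the known probability that $j$ independent patterns, drawn from those meeting $U$ with probabilities $t_S/\tau_U$, link $U$.

Call $U$ *usable* if $N_U\ge N/(2m)$ and $M_U\ge(\log N)^6$. Let $U_0$ consist of a most frequently recorded mark; it is usable for large $N$. Consider a function

$$h(\lambda)=\sum_{j\ge0}c_j\,\mathrm{poi}(j;\tau_U\lambda),\qquad c_0=0,\tag{2.4}$$

with bounded real coefficients. Put $d_j(\tau)=\sum_{r=0}^{m-1}b_r\{1-rt/(3m^2\tau)\}^j$, where the $b_r$ solve $d_j(\tau_U)=c_j$ for $0\le j<m$. Our estimator is

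$$\hat H=\sum_{j\ge m}\frac{c_j-d_j(\tau_U)}{q_U(j)}\,\Psi_{U,j}+\sum_{j\ge1}d_j(\tau_{U_0})\,\Psi_{U_0,j}.\tag{2.5}$$

The first sum uses inverse probability weights. The correction $d_j$ is needed because a very small number of records may be unable to link $U$.

**Theorem 1** *In the Poisson model, for large $N$ and usable $U$, the estimator (2.5) is unbiased for $\sum_ih(\lambda_i)$, and*

$$\operatorname{var}(\hat H)\le C_m\,N^2M_U^{-1}\sup_jc_j^2$$

*for every population. The constant $C_m$ depends only on $m$.*

Enlarging $U$ thus gives more records per animal, at the price of a smaller number $M_U$ of animals.

### 2.3 Information in the unlinked records

The estimator (2.5) ignores the dependence between fragments that have not been linked. To show that nothing is lost by this, we construct priors. Assume that $k\to\infty$ and

$$\log N\sim\log k,\qquad N=o(k\log k).\tag{2.6}$$

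Fix $a>0$ and $\eta\in(0,1)$, and put

$$L=\log k,\quad J=\lceil L^2\rceil,\quad \delta=\frac{\eta}{m+4},\quad \rho=\frac{\delta N}{k},\quad k'=k-\frac kL,\quad k_*=k^{1-\eta/2}.$$

Define enlarged sampling intensities by $k\bar t_S=(1+\delta)n_S+\delta N$ for $|S|=1$, and $k\bar t_S=(1+\delta)n_S+L\,I(n_S\ge1)$ for $|S|\ge2$. Let $\bar\tau_U=\sum_{S\cap U\ne\emptyset}\bar t_S$. Given $\mu\in\mathcal M_a$, generate three independent groups of animals.

(a) *Main animals.* Their rates form a Poisson process on $[a,\infty)$ with intensity $k'\lambda^{-1}e^{-\rho\lambda}\mu(d\lambda)$.

(b) *Masking animals.* For each $U$ and $1\le j\le J$, there are Poisson$(k_*)$ animals of rate $a+j/\bar\tau_U$.

(c) *One heavy animal.* Its rate is $k'(1-\int e^{-\rho\lambda}d\mu)+k/(2L)$.

Let $\Sigma$ be the sum of these unnormalized rates $\lambda_i$. Put $p_i=\lambda_i/\Sigma$, and draw all marks independently and uniformly from $[0,1]$. The prior $\Pi(\mu)$ is the law of this population, conditioned on $k'\le\Sigma\le k$.

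**Theorem 2** *Assume (2.6), and let $\mu_0,\mu_1\in\mathcal M_a$, possibly depending on $k$.*

*(i) The conditioning event has probability tending to one, and the priors are supported on $\mathcal P_{k,a}$ for large $k$.*

*(ii) Let $G(z)=\int_{[a,\infty)}e^{-z\lambda}\,d(\mu_1-\mu_0)$. Suppose that, for every $U$,*

$$|G(z)|\le k^{-\eta}M_U^{-1/2}\quad\text{whenever }|z-r_U|<r_U,\qquad r_U=\frac{N_U+\eta N}{k}.\tag{2.7}$$

*Then the total variation distance between the laws of the general data under $\Pi(\mu_0)$ and $\Pi(\mu_1)$ tends to zero.*

**Remark 1** For a poorly linked set $U$, condition (2.7) is much weaker than what complete data would require. The two priors may be easy to tell apart once the correspondence between fragments is revealed. The proof uses the convolution method of Le Cam (1960) and the smoothness of Poisson laws under shifts (see Barbour et al., 1992). Its main point is that the masking animals supply enough smoothness for every type of fragment, including the rare ones.

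## 3 Large sample results

Let $J_0$ be the Bessel function of order zero. For $\mu\in\mathcal M_a$ define

$$\hat\mu(u)=\int J_0(2\sqrt{u\lambda})\,\mu(d\lambda),\qquad u>0,$$

with the integrand equal to zero at $\lambda=\infty$. Bessel kernels have been used before in property estimation, for example by Hao and Li (2020). Let $[\mu]_A$ be the set of $\mu'\in\mathcal M_a$ with $\hat\mu'=\hat\mu$ on $(0,A]$.

**Theorem 3** *Fix $a\ge0$, a compact metric action space $\mathcal Y$, and a continuous loss $\ell:\mathcal M_a\times\mathcal Y\to\mathbb R$. For any sequence of general data with $k\to\infty$ and $A_k\to A\in(0,\infty)$,*

$$\inf_{\hat y}\ \sup_{\mathcal P_{k,a}}E\,\ell(\mu_p,\hat y)\ \longrightarrow\ V(A)=\sup_{\mu\in\mathcal M_a}\ \inf_{\xi}\ \sup_{\mu'\in[\mu]_A}\int\ell(\mu',y)\,\xi(dy),\tag{3.1}$$

*where $\xi$ ranges over probability measures on $\mathcal Y$. In particular, the limiting minimax risk equals that of $\lceil N^*\rceil$ complete records.*

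The equivalent sample size does not depend on the loss. The theorem covers estimation of any continuous real functional of $\mu_p$. It also covers estimation of $\mu_p$ itself in any metric for weak convergence.

**Corollary 1** *Consider bilateral data under the conditions of Theorem 3, and let $v_N=\{n+\max(n_X,n_Y)\}/N$.*

*(i) If $n\le N^{v_N}$, discarding the less frequently recorded mark does not change the limiting minimax risk.*

*(ii) If $n=N^{1-o(1)}$, the limiting minimax risk is that of $N$ paired records.*

Part (ii) applies even when the proportion of pairs tends to zero.

## 4 Application in counting

Let $s(p)$ denote the number of animals.

**Theorem 4** *For general data with $k\to\infty$, $\liminf A_k>0$ and $N=o(k\log k)$,*

$$\inf_{\hat s}\ \sup_{\mathcal P_{k,1}}\ \frac{E|\hat s-s(p)|}{k}=\frac12\exp\left\{-(2+o(1))\sqrt{\frac{N^*\log N}{k}}\right\}.\tag{4.1}$$

**Remark 2** Since $s(p)/k=\int\lambda^{-1}d\mu_p$, this gives a loss for which $V(A)$ is strictly decreasing. Hence Theorem 3 determines $N^*$ up to a factor $1+o(1)$. The point of (4.1) is its dependence on the design; the approximation problem behind it is classical (see Achieser, 1956). For complete data it corresponds to the sample size constant $1/4$, which lies between the bounds $1/(2e^2)$ and $1/2.494$ of Wu and Yang (2019, Theorem 2).

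We next consider a target that can be estimated at a polynomial rate. For fixed $T>0$, let

$$\theta_T(p)=\frac1N\sum_i\left(1-e^{-TNp_i}\right).$$

Then $N\theta_T$ is the expected number of distinct animals in a survey of Poisson$(TN)$ records. No lower bound on the $p_i$ is needed here.

**Theorem 5** *For general data, suppose that $N\to\infty$, $N_U/N\to v_U$ and $\log M_U/\log N\to\gamma_U$ for every $U$. Then, with the supremum over all populations,*

$$\inf_{\hat\theta}\ \sup_p\ E\{\hat\theta-\theta_T(p)\}^2=N^{-\psi(T)+o(1)},$$

*where*

$$\psi(T)=\min\left\{\beta+\frac{2\alpha}{T}:\ \alpha,\beta\ge0,\ \ \alpha\ge v_U(\gamma_U-\beta)\text{ for all }U\right\}.\tag{4.2}$$

Equivalently, $\psi(T)=\Gamma(1/T)$, where $\Gamma$ is the least nondecreasing concave function on $[0,\infty)$ lying above the origin and the points $(1/(2v_U),\gamma_U)$ with $v_U>0$. Complete data give $\psi(T)=\min(1,2/T)$, the exponent of Polyanskiy and Wu (2019). Evaluating $\Gamma$ for two marks gives the following.

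**Corollary 2** *For bilateral data, suppose that $n=N^{\gamma+o(1)}$ with $0\le\gamma<1$, and that $\max(n_X,n_Y)/N\to v\in[1/2,1)$. If $\gamma\le v$, then $\psi(T)=\min(1,2v/T)$, as for one mark alone. If $\gamma>v$, then*

$$\psi(T)=\begin{cases}1,&T\le2v,\\[2pt] \gamma+(1-\gamma)\dfrac{v(2-T)}{(1-v)T},&2v\le T\le2,\\[6pt] 2\gamma/T,&T\ge2.\end{cases}$$

*Thus, for $T>2v$, the auxiliary mark improves the rate by a power of $N$ if and only if $\gamma>v$.*

In the middle range, our estimator is a difference of two estimators of the form (2.5). One uses a single mark, and the other uses the linked animals.

## 5 Illustration with pugmark designs

Table 1 gives the limiting values for bilateral data with $n_X=n_Y$ and $n\approx N^\gamma$. The entries are computed from (2.2) and (4.2).

Table 1. Equivalent sample size and minimax exponents

| Design | $N^*/N$ | $\psi(1.5)$ | $\psi(4)$ |
|---|---|---|---|
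| One mark only | 0.50 | 0.667 | 0.250 |
| $\gamma\le0.5$ | 0.50 | 0.667 | 0.250 |
| $\gamma=0.75$ | 0.75 | 0.833 | 0.375 |
| $\gamma=0.9$ | 0.90 | 0.933 | 0.450 |
| All records paired | 1 | 1 | 0.500 |

Now suppose that all four feet are used, and that each appears alone in about $N/4$ records. If each pair of feet appears in about $N^\gamma$ further records, $0\le\gamma<1$, then linking $r$ feet takes $r-1$ pairs. Hence

$$N^*/N\to\max_{1\le r\le4}\ \frac r4\{1-(r-1)(1-\gamma)\}.$$

The best number of feet rises from one to four at the thresholds $\gamma=1/2$, $3/4$ and $5/6$. If the further records instead show all four feet, the limit is $\max(1/4,\gamma)$.

With incomplete records, even the number of animals represented in the data is unknown. It has mean $N\theta_1+O(1)$ and, by the Efron–Stein inequality, variance at most $N/2$. When $\psi(1)<1$, its normalized minimax mean squared error is therefore $N^{-\psi(1)+o(1)}$. With $m\ge3$ equally frequent marks and no linking records, this is $N^{-2/m+o(1)}$.

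## 6 Discussion

Paired records serve mainly to connect unpaired ones. The linked animals may be a vanishing fraction of the population, but each has a longer history. The length of the history enters (2.2) linearly, and the number of linked animals enters logarithmically. This explains both the threshold and the value of a small proportion of pairs.

The results are asymptotic and concern the worst case. Because (2.2) involves ratios of logarithms, it should not be read as a guarantee for a small population. We have assumed error-free matching and the same sampling probabilities for every pattern. The lower bounds also assume that one mark cannot be predicted from another without a linking record. Locations, or a resemblance between left and right marks, may lower the threshold. Extending (2.2) to such information, and to noisy measurements of the marks, remains open.

## Appendix

**Proof of Theorem 1.** For large $N$, both $\tau_U$ and $\tau_{U_0}$ lie in $[t/(3m),t]$. For either value of $\tau$, the nodes $1-rt/(3m^2\tau)$ lie in $[0,1]$ and are at least $1/(3m^2)$ apart. The Vandermonde system for the $b_r$ therefore gives

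$$|d_j(\tau_U)|+|d_j(\tau_{U_0})|\le C_m\sup_i|c_i|\quad\text{for all }j.$$

Also $d_0(\tau)=c_0=0$, and

$$\sum_jd_j(\tau)\,\mathrm{poi}(j;\tau\lambda)=\sum_rb_re^{-rt\lambda/(3m^2)}$$

does not depend on $\tau$.

Take a minimal family attaining $\kappa_U$. Each member has $n_S\ge N\kappa_U\ge(\log N)^6$, so $t_S/\tau_U\ge n_S/(2N)$. Requiring the first draws to be the members of this family gives $q_U(j)\ge2^{-m}\kappa_U$ for $j\ge m$. Since $q_{U_0}(j)=1$, unbiasedness follows from (2.3).

Each sum in (2.5) is a sum of independent contributions of animals. Animal $i$ leaves a record with probability at most $t\lambda_i$, so its contribution has second moment at most $C_m\kappa_U^{-1}t\lambda_i\sup_jc_j^2$. Finally, $\sum_it\lambda_i\le N$ and $\kappa_U=M_U/N$. □

**Proof of Theorem 2.** In this proof we drop the bars from $\bar t_S$ and $\bar\tau_U$, and put $t=\sum_St_S$. For large $k$,

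$$\rho\le\tau_U\le t\le2N/k,\qquad \tau_U+\rho\le r_U.\tag{A.1}$$

In particular, $t/\tau_U\le2/\delta$, $t=o(L)$ and $1/\rho=k^{o(1)}$. All factors $k^{o(1)}$ below are uniform in the indices involved.

(i) The mean $\bar\Sigma=E\Sigma$ does not depend on $\mu$, and

$$\bar\Sigma=k-\frac{k}{2L}+O(k^{1-\eta/2+o(1)}),\qquad \operatorname{var}\Sigma\le k^{1+o(1)}.\tag{A.2}$$

Chebyshev's inequality proves the first assertion. The second holds because all rates are at least $a$ and $\Sigma\le k$. The conditioning can now be ignored.

(ii) *Step 1: reduction to counts.* Let animal $i$ leave independent Poisson$(t_S\lambda_i)$ numbers of records. If $n_S\ge1$ and $\Sigma\ge k'$, the total number of pattern $S$ has mean at least $(1+\delta/2)n_S+L/2$. It is therefore at least $n_S$ with probability tending to one. Selecting $n_S$ of these records in random order gives the general data. So it suffices to compare the Poisson data.

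Join records that share a mark, and call the connected groups *clusters*. A cluster has *type* $\omega=(U,j)$ if it has $j$ records and shows exactly the marks in $U$. The *configuration* $\mathcal C$ of an animal is the set of types of its clusters. Their mark sets are disjoint, so $\mathcal C$ has at most $m$ elements.

An animal of rate $\lambda$ has pattern counts $(z_S)$ with probability

$$e^{-t\lambda}\lambda^{\sum_Sz_S}\prod_S\frac{t_S^{z_S}}{z_S!}.$$

Given its configuration, the pattern counts of its clusters are therefore independent, with laws that depend only on their types. The marks of different clusters are independent and uniform. Hence the Poisson data can be generated from the numbers of clusters of each type, by a mechanism free of the rates. We need only compare the laws of these counts.

The two rates of the heavy animal are at least $k/(2L)$. They differ by at most $k|G(\rho)|\le k^{1-\eta}N^{-1/2}$, by (2.7) for a single mark. The total variation distance between Poisson laws with means $x$ and $x'$ is at most $|\sqrt x-\sqrt{x'}|$. The heavy animal thus contributes at most $k^{-\eta+o(1)}$, and we omit it.

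*Step 2: probabilities of clusters.* Let $\mathcal B$ be a nonempty set of types with disjoint mark sets. Write $U_{\mathcal B}$ for the union of these sets and $j_{\mathcal B}$ for the total number of records. The event $\mathcal B\subseteq\mathcal C$ depends only on the records meeting $U_{\mathcal B}$, and requires exactly $j_{\mathcal B}$ of them. Thus

$$P_\lambda(\mathcal B\subseteq\mathcal C)=\pi(\mathcal B)\,\mathrm{poi}(j_{\mathcal B};\tau_{U_{\mathcal B}}\lambda),\tag{A.3}$$

where $\pi(\mathcal B)\in[0,1]$ does not depend on $\lambda$. For a single type, $\pi(U,j)$ is the probability that $j$ independent patterns meeting $U$ all lie in $U$ and link it. For $j,j_{\mathcal B}\le J$ we claim that

$$\pi(U,j)\le k^{o(1)}\kappa_U,\tag{A.4}$$

$$\pi(U,j)\le J^m\pi(U,i)\qquad(m\le i\le j),\tag{A.5}$$

$$\pi(\mathcal B)\le k^{o(1)}\pi(\omega)\qquad(\omega\in\mathcal B).\tag{A.6}$$

For (A.4), a union bound over minimal linking families gives $\pi(U,j)\le\sum_{\mathcal F}\prod_{S\in\mathcal F}(Jt_S/\tau_U)$. Each such $S$ has $|S|\ge2$, so $t_S/\tau_U\le(2+L)n_S/(\delta N)$.

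For (A.5), if $j$ patterns link $U$, then some $m$ of them do. By exchangeability, $\pi(U,j)$ is at most $\binom jm$ times the probability that the first $m$ link $U$ and the first $i$ lie in $U$. This probability is at most $\pi(U,i)$.

For (A.6), take $\lambda=j_{\mathcal B}/\tau_{U_{\mathcal B}}$ in (A.3). Then use $P_\lambda(\omega\in\mathcal C)\le\pi(\omega)$ and $\mathrm{poi}(j;j)\ge1/(e\sqrt j)$.

*Step 3: smoothing.* We work with finite signed measures on the group of finitely supported integer vectors indexed by types. Products denote convolution, $1$ is the unit mass at zero, and $\|\cdot\|$ is the $\ell^1$ norm. Let $e_\omega$ be the unit mass at the coordinate vector of $\omega$, and put $e_{\mathcal C}=\prod_{\omega\in\mathcal C}e_\omega$.

Split the masking animals into two independent, identically distributed Poisson groups. Let $Q$ be the law of the cluster counts of one group. The numbers of its animals with different configurations are independent Poisson variables. If the number $Y$ with configuration $\mathcal C$ has mean $\Lambda>0$, then

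$$\|Q(e_{\mathcal C}-1)\|\le E|Y/\Lambda-1|\le\Lambda^{-1/2}.\tag{A.7}$$

We show that, whenever $j\le J$ and $\pi(U,j)>0$,

$$\|Q(e_{U,j}-1)\|\le k^{o(1)}\{k_*\pi(U,j)\}^{-1/2}.\tag{A.8}$$

Consider masking animals of rate $\lambda=a+i/\tau_U$, where $1\le i\le J$. Both $\mathrm{poi}(i;\tau_U\lambda)$ and $\mathrm{poi}(i-1;\tau_U\lambda)$ are at least $e^{-at}\mathrm{poi}(i;i)=k^{-o(1)}$.

If $i\le m$, then $t\lambda=o(L)$. Such an animal has no record disjoint from $U$ with probability $k^{-o(1)}$. The configuration $\{(U,i)\}$ therefore has mean count at least $k^{-o(1)}k_*\pi(U,i)$, and (A.7) proves (A.8) for $j\le m$. For $j>m$, it follows from (A.5) that $\|Q(e_{U,m}-1)\|$ is bounded by the right side of (A.8).

Now let $m<i\le j$. The records disjoint from $U$ are independent of those meeting $U$. With probability at least $1/2$, there are at most $2t\lambda=O(J)$ of them. They can then form only $O(J^m)$ configurations. So they form some fixed configuration $\mathcal C_0$, possibly empty, with probability $k^{-o(1)}$. By (A.5), both

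$$\mathcal C=\mathcal C_0\cup\{(U,i)\}\quad\text{and}\quad\mathcal C'=\mathcal C_0\cup\{(U,i-1)\}$$

have mean count at least $k^{-o(1)}k_*\pi(U,j)$. Translation preserves the norm, so (A.7) gives

$$\|Q(e_{U,i}-e_{U,i-1})\|=\|Q(e_{\mathcal C}-e_{\mathcal C'})\|\le k^{o(1)}\{k_*\pi(U,j)\}^{-1/2}.$$

Summing over $i$ proves (A.8).

*Step 4: comparison of the laws.* Let $\Lambda_r(\mathcal C)$ be the mean number of main animals with configuration $\mathcal C$ under $\mu_r$, and put $Z_r=\sum_{\mathcal C}\Lambda_r(\mathcal C)(e_{\mathcal C}-1)$. The cluster counts have law $P_r=Q^2\exp(Z_r)$. In the identity

$$\exp(Z_1)-\exp(Z_0)=(Z_1-Z_0)\int_0^1\exp\{xZ_1+(1-x)Z_0\}\,dx,$$

the integral is a probability measure. Hence $\|P_1-P_0\|\le\|Q^2(Z_1-Z_0)\|$. Expand

$$e_{\mathcal C}-1=\sum_{\emptyset\ne\mathcal B\subseteq\mathcal C}\ \prod_{\omega\in\mathcal B}(e_\omega-1).$$

The resulting series converges absolutely, since each configuration has at most $2^m$ subsets. By (A.3),

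$$\|P_1-P_0\|\le\sum_{\mathcal B}\pi(\mathcal B)\,|D(U_{\mathcal B},j_{\mathcal B})|\ \Big\|Q^2\prod_{\omega\in\mathcal B}(e_\omega-1)\Big\|,\tag{A.9}$$

where

$$D(U,j)=k'\int\mathrm{poi}(j;\tau_U\lambda)\frac{e^{-\rho\lambda}}{\lambda}\,d(\mu_1-\mu_0)=k'\frac{\tau_U^j}{j!}(-1)^{j-1}G^{(j-1)}(\tau_U+\rho).$$

By (A.1), the open disc with centre and radius $\tau_U+\rho$ lies in the disc of (2.7). Cauchy's estimate gives

$$|D(U,j)|\le2N(1+\delta/2)^{1-j}\,k^{-\eta}M_U^{-1/2}.\tag{A.10}$$

There are $O(j^m)$ sets $\mathcal B$ with $j_{\mathcal B}=j$, and each norm on the right of (A.9) is at most $2^m$. So the terms with $j_{\mathcal B}>J$ contribute $o(1)$, and only $k^{o(1)}$ terms remain.

If $\mathcal B=\{(U,j)\}$, then by (A.4), (A.8) and (A.10) its term is at most

$$k^{1-\eta+o(1)}\left(\frac{\kappa_U}{k_*M_U}\right)^{1/2}\le k^{-3\eta/4+o(1)}.$$

If $\mathcal B$ contains two types $\omega$ and $\omega'$ and $\pi(\mathcal B)>0$, apply one factor $Q$ to each. By (A.6), (A.8) and (A.10), its term is at most

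$$k^{1-\eta+o(1)}\frac{\pi(\mathcal B)}{k_*\sqrt{\pi(\omega)\pi(\omega')}}\le k^{-\eta/2+o(1)}.$$

Thus $\|P_1-P_0\|\to0$. □

The next two lemmas turn Theorems 1 and 2 into matching statements on either side of $A_k$. From here on, $\tau_U$ is as in Section 2.2.

**Lemma 1** *Assume (2.6) and fix $\epsilon\in(0,1)$. Let $U$ attain the maximum in (2.2), and put $\rho_1=\tau_U/L$. Let $g$ be entire and real on the real line, with*

$$|g(\lambda)|\le K\exp\big(2\sqrt u\,|\operatorname{Im}\sqrt\lambda|\big),\qquad 0<u\le(1-\epsilon)A_k,\quad K=k^{o(1)}.$$

*Then, in the Poisson model, $\int e^{-\rho_1\lambda}g(\lambda)\,d\mu_p$ has an unbiased estimator with variance at most $k^{-\epsilon/m+o(1)}$, uniformly over populations.*

**Proof.** Since $N^*\ge N/m$, we have $N_U\ge N/m$ and $M_U\ge N^{1/m}$. So $U$ is usable. Put $\tau'=\tau_U-\rho_1$, and note that $\tau'\log M_U\sim A_k$.

The Taylor series of $e^{\tau'\lambda}g(\lambda)$ gives an expansion $g(\lambda)=\sum_jg_j\,\mathrm{poi}(j;\tau'\lambda)$. On the circle $|\lambda|=j/\tau'$, put $y=|\operatorname{Im}\sqrt\lambda|$. Since $\operatorname{Re}\lambda=|\lambda|-2y^2$,

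$$|e^{\tau'\lambda}g(\lambda)|\le K\exp(j-2\tau'y^2+2\sqrt u\,y)\le Ke^{j+u/(2\tau')}.$$

Cauchy's estimate and Stirling's inequality give $|g_j|\le eK(j+1)e^{u/(2\tau')}$, which also holds for $j=0$.

The function $h(\lambda)=\lambda e^{-\rho_1\lambda}g(\lambda)$ has the form (2.4), with $c_j=(j/\tau_U)(1-1/L)^{j-1}g_{j-1}$ for $j\ge1$. As $j^2(1-1/L)^{j-1}\le2L^2$,

$$\sup_jc_j^2\le k^{o(1)}e^{u/\tau'}\le k^{o(1)}M_U^{1-\epsilon}.$$

By Theorem 1, $\hat H/k$ is unbiased, with variance at most $k^{o(1)}M_U^{-\epsilon}$. □

**Lemma 2** *Let $\mu_0,\mu_1\in\mathcal M_a$, $a\ge0$, and define $G$ as in Theorem 2.*

*(i) If $\hat\mu_0=\hat\mu_1$ on $(0,u]$, then*

$$|G(z)|\le2\exp\{-u\operatorname{Re}(1/z)\},\qquad\operatorname{Re}z>0.\tag{A.11}$$

*(ii) Assume (2.6) and fix $\epsilon\in(0,1)$. If (A.11) holds with $u\ge(1+\epsilon)A_k$, then (2.7) holds for large $k$ with $\eta=\epsilon/(7m)$.*

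**Proof.** (i) Termwise integration gives

$$\int_0^\infty e^{-wx}J_0(2\sqrt{x\lambda})\,dx=w^{-1}e^{-\lambda/w},\qquad\operatorname{Re}w>0.\tag{A.12}$$

Hence $G(1/w)=w\int_u^\infty e^{-wx}(\hat\mu_1-\hat\mu_0)(x)\,dx$, and $|e^{uw}G(1/w)|\le2|w|/\operatorname{Re}w$. On a line $\operatorname{Re}w=c>0$, we also have $|e^{uw}G(1/w)|\le2e^{uc}$. The Phragmén–Lindelöf principle extends this bound to $\operatorname{Re}w\ge c$. Let $c\downarrow0$.

(ii) On the disc of (2.7), $\operatorname{Re}(1/z)>1/(2r_U)$. Also,

$$(N_U+\eta N)(\log M_U+3\eta\log N)\le(N^*+7\eta N)\log N\le(1+\epsilon)kA_k.$$

Thus $u/r_U\ge\log M_U+3\eta\log N$, and $|G(z)|\le2N^{-3\eta/2}M_U^{-1/2}$ on that disc. □

**Proof of Theorem 3.** The assumptions give $N\asymp k/\log k$, so (2.6) holds. Write $\ell(\mu,\xi)=\int\ell(\mu,y)\,\xi(dy)$, and let $\|\cdot\|_A$ be the norm of $L^1(0,A)$. The map $\mu\mapsto\hat\mu$ is continuous from $\mathcal M_a$ into $L^1(0,A)$. Its level sets are the sets $[\mu]_A$, which are therefore compact.

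*Upper bound.* Fix $u\in(0,A)$. Since $|J_0(z)|\le e^{|\operatorname{Im}z|}$, Lemma 1 applies to $g(\lambda)=J_0(2\sqrt{u\lambda})$. Here $\rho_1\to0$ and $g$ vanishes at infinity, so $e^{-\rho_1\lambda}g(\lambda)\to g(\lambda)$ uniformly on $[0,\infty)$. Truncation to $[-1,1]$ gives an estimator $\tilde H(u)$ with $\sup_pE|\tilde H(u)-\hat\mu_p(u)|\to0$. By dominated convergence,

$$\sup_pE\|\tilde H-\hat\mu_p\|_A\to0.$$

Fix $\epsilon>0$. By compactness, each $\mu$ has a measure $\xi_\mu$ and a radius $r_\mu>0$ such that $\ell(\mu',\xi_\mu)<V(A)+\epsilon$ whenever $\|\hat\mu'-\hat\mu\|_A<3r_\mu$. Cover $\mathcal M_a$ by finitely many of the sets $\{\mu':\|\hat\mu'-\hat\mu\|_A<r_\mu\}$.

Choose a centre $\mu$ of this cover with $\|\tilde H-\hat\mu\|_A<2r_\mu$, and draw the action from $\xi_\mu$. If there is no such centre, act arbitrarily. When $\|\tilde H-\hat\mu_p\|_A$ is below the smallest radius, such a centre exists, and every such centre satisfies $\|\hat\mu_p-\hat\mu\|_A<3r_\mu$. The maximum risk is thus at most $V(A)+\epsilon+o(1)$.

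*Lower bound.* Take finitely many $\mu_1,\ldots,\mu_r$ in one class $[\mu]_A$, and fix $\epsilon\in(0,1)$. Let $\mu_i'\in\mathcal M_{a+\epsilon}$ be the image of $\mu_i$ under $\lambda\mapsto(1-\epsilon)\lambda+\epsilon(a+1)$. For any pair, this replaces $G(z)$ by $e^{-\epsilon(a+1)z}G((1-\epsilon)z)$. So the new pairs satisfy (A.11) with $u=A/(1-\epsilon)$, which exceeds $(1+\epsilon)A_k$ for large $k$. By Lemma 2 and Theorem 2, the laws of the data under the priors $\Pi(\mu_i')$ are within $o(1)$ of one another in total variation.

We check that $\mu_p\to\mu_i'$ in probability under $\Pi(\mu_i')$. Let $f$ be continuous on $[a,\infty]$, and consider $k^{-1}\sum_l\lambda_lf(\lambda_l)$. Since $\rho\to0$, the main animals contribute a term with mean tending to $\int_{\lambda<\infty}f\,d\mu_i'$ and variance $O(1/(k\rho))=o(1)$. The heavy animal contributes $f(\infty)\mu_i'\{\infty\}+o(1)$. The masking animals contribute $o_P(1)$. Normalization has no effect in the limit, because $\Sigma/k\to1$.

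For any procedure, let $\xi_k$ be the law of its action under $\Pi(\mu_1')$. By uniform continuity of $\ell$, its average risk under $\Pi(\mu_i')$ is $\ell(\mu_i',\xi_k)+o(1)$. The lower limit of the minimax risk is therefore at least $\inf_\xi\max_i\ell(\mu_i',\xi)$. Let $\epsilon\downarrow0$, refine the finite set to a net of $[\mu]_A$, and take the supremum over $\mu$. This proves (3.1). Finally, $\lceil N^*\rceil$ complete records give the same $A$, since $\log N^*\sim\log N$. □

The remaining lower bounds use the standard two-prior argument. Suppose that a target equals $\vartheta_r+o_P(\Delta)$ under prior $r=0,1$, where $\Delta=|\vartheta_1-\vartheta_0|$, and that the laws of the data are within $o(1)$ in total variation. Then the minimax mean absolute error is at least $(1/2-o(1))\Delta$. This follows from the triangle inequality for the loss $\min(|\cdot|,\Delta)$.

**Proof of Theorem 4.** The assumptions imply (2.6) and $\sqrt{A_k}=o(\log k)$. Fix $\epsilon\in(0,1)$. For $u>0$, put $\sigma=2\sqrt u$ and $\phi(x)=\sigma x+2\arctan x$. The function

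$$f(x)=\frac1{1+x^2}-\frac{e^{-\sigma}}2\cos\phi(x)=\frac{1-\frac12e^{-\sigma}\{(1-x^2)\cos\sigma x-2x\sin\sigma x\}}{1+x^2}\tag{A.13}$$

is even and entire, since the last numerator vanishes at $\pm i$. It has exponential type $\sigma$ and is bounded by $3/2$ on the real line. Hence $|f(x)|\le\frac32e^{\sigma|\operatorname{Im}x|}$ (Boas, 1954, Theorem 6.2.4). We also use

$$|\operatorname{Im}\sqrt{z\pm1}|\le|\operatorname{Im}\sqrt z|+1,\tag{A.14}$$

which follows from $2(\operatorname{Im}\sqrt z)^2=|z|-\operatorname{Re}z$.

*Upper bound.* Take $u=(1-\epsilon)A_k$ and $g(\lambda)=f(\sqrt{\lambda-1})$. By (A.14), Lemma 1 applies with $K=\frac32e^\sigma=k^{o(1)}$. For $\lambda\ge1$ we have $|g(\lambda)-1/\lambda|\le e^{-\sigma}/2$. Thus $s(p)/k$ is within $e^{-\sigma}/2$ of

$$\int e^{-\rho_1\lambda}g(\lambda)\,d\mu_p+\frac1k\sum_i(1-e^{-\rho_1\lambda_i}).$$

Estimate the first term by Lemma 1. Estimate the second by Theorem 1, with the same $U$ and $c_j=1-(1-1/L)^j$. Both variances are at most $k^{-\epsilon/m+o(1)}$. The risk is therefore at most $(1/2+o(1))e^{-\sigma}$.

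*Lower bound.* Take $u=(1+\epsilon)A_k$, and consider the entire function

$$F(x)=(1+x^2)\sin\phi(x)=\frac{(1+ix)^2e^{i\sigma x}-(1-ix)^2e^{-i\sigma x}}{2i}=(1-x^2)\sin\sigma x+2x\cos\sigma x.$$

Off the real line, the two terms in the numerator have different moduli. So the zeros of $F$ are the real points $x_j$ with $\phi(x_j)=j\pi$, $j\in\mathbb Z$. At these points, $1/F'(x_j)=(-1)^jw_j$, where $w_j=1/\{\sigma(1+x_j^2)+2\}$ is summable.

On the boundary of the square centred at zero with half-side $(r+\frac12)\pi/\sigma$, for large integers $r$, we have $|F(x)|\ge c|x|^2e^{\sigma|\operatorname{Im}x|}$. The residue theorem therefore gives

$$\sum_j(-1)^jw_j\,\varphi(x_j)=0\tag{A.15}$$

for every entire $\varphi$ with $|\varphi(x)|\le Ce^{\sigma|\operatorname{Im}x|}$.

Taking $\varphi=1$ shows that the even and odd weights have the same total. Let $\mu_1$ and $\mu_0$ be the measures $\sum w_j\delta_{1+x_j^2}$ over even and odd $j$ respectively, divided by this total. By (A.14), we may take $\varphi(x)=J_0(2\sqrt{v(1+x^2)})$ for $0<v\le u$. Thus $\hat\mu_0=\hat\mu_1$ on $(0,u]$. Taking $\varphi=f$ and using $\cos\phi(x_j)=(-1)^j$ gives

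$$\int\lambda^{-1}\,d(\mu_1-\mu_0)=e^{-\sigma}.$$

By Lemma 2, Theorem 2 applies to this pair with $a=1$. Before conditioning, $s(p)-1$ is Poisson with mean at most $2k$ under either prior. The two means differ by

$$k'\int\lambda^{-1}e^{-\rho\lambda}\,d(\mu_1-\mu_0)=k'\left(e^{-\sigma}-\int_0^\rho G(z)\,dz\right).$$

By (A.11), the last integral is at most $2\rho e^{-u/\rho}\le k^{-1/m+o(1)}$ in absolute value, whereas $e^{-\sigma}=k^{-o(1)}$. The two-prior argument gives a risk of at least $(1/2-o(1))e^{-\sigma}$. Since $\epsilon$ is arbitrary and $A_k$ is bounded away from zero, (4.1) follows. □

**Proof of Theorem 5.** Take $k=N$, so that $\tau_U\to v_U$, and put $x=1/T$. The function $\Gamma$ is continuous and piecewise linear, with $\Gamma(0)=0$ and $\Gamma=1$ on $[m/2,\infty)$. Each vertex other than the origin has the form $(1/(2v_U),\gamma_U)$ with $v_U\ge1/m$ and $\gamma_U>0$. Such a set $U$ is usable for large $N$.

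*Upper bound.* Choose $\zeta>1$ such that $x/\zeta$ is not the abscissa of a vertex. Put $\psi'=\Gamma(x/\zeta)$, and $y_U=\zeta/(2v_U)$ for each vertex $U$. For large $N$ and $\operatorname{Re}w\ge y_U$, we have $|1-1/(w\tau_U)|\le1$. So the expansion

$$1-e^{-\lambda/w}=\sum_j\left\{1-\left(1-\frac1{w\tau_U}\right)^j\right\}\mathrm{poi}(j;\tau_U\lambda)\tag{A.16}$$

has coefficients bounded by $2$, and its constant coefficient is zero.

If $x/\zeta$ lies to the right of the last vertex $U$, then $\gamma_U=\psi'=1$. Theorem 1 with $w=x$ gives mean squared error $N^{-1+o(1)}$.

Otherwise $y_{U'}<x<y_U$ for two consecutive vertices. Here $U'$ may stand for the origin, with $y_{U'}=\gamma_{U'}=0$. Put

$$\alpha=\frac{\gamma_U-\gamma_{U'}}{2(y_U-y_{U'})},\qquad W(w)=\frac wx\cdot\frac{N^{\alpha(w-x)}e^{(w-x)^2}}{2\pi i\,(w-x)}.$$

For $\operatorname{Re}w\ge0$ and $w\neq0$, we have $|1-e^{-\lambda/w}|\le\min(2,\lambda/|w|)$. Thus $(1-e^{-\lambda/w})W(w)$ extends continuously to $w=0$ and decays rapidly in the strip $y_{U'}\le\operatorname{Re}w\le y_U$. Cauchy's theorem gives an extrapolation formula of Carleman's type,

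$$1-e^{-T\lambda}=h_U(\lambda)-h_{U'}(\lambda),\qquad h_U(\lambda)=\int_{y_U-i\infty}^{y_U+i\infty}(1-e^{-\lambda/w})W(w)\,dw,$$

with $h_{U'}$ defined likewise.

By (A.16), $h_U$ has the form (2.4). Its coefficients are real by symmetry, and are bounded by $CN^{\alpha(y_U-x)}=CN^{(\gamma_U-\psi')/2}$. Theorem 1 gives an unbiased estimator of $N^{-1}\sum_ih_U(\lambda_i)$ with variance at most

$$CM_U^{-1}N^{\gamma_U-\psi'}=N^{-\psi'+o(1)}.$$

The same holds for $U'$, unless it is the origin. In that case $|h_{U'}(\lambda)|\le C\lambda N^{-\psi'/2}$, and omitting this term causes a bias of at most $CN^{-\psi'/2}$. The mean squared error is thus at most $N^{-\psi'+o(1)}$. Let $\zeta\downarrow1$.

*Lower bound when $\psi(T)<1$.* Increase an optimal pair in (4.2) slightly. This gives $\alpha,\beta>0$ for which all the constraints are strict, and for which $\beta+2\alpha/T$ is less than $1$ and arbitrarily close to $\psi(T)$. Choose $0<\eta<\min(1,T/2)$ so small that

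$$\alpha>(v_U+2\eta)(\gamma_U-\beta+3\eta)\quad\text{for all }U.$$

On $[1,\infty)$, define the signed measure

$$\nu(d\lambda)=N^{-\beta/2}\,\eta\,e^{-\eta(\lambda-1)}J_0\!\left(2\sqrt{\alpha(\lambda-1)\log N}\right)d\lambda.$$

Its total variation norm is at most one. Let $\mu_1$ and $\mu_0$ be its positive and negative parts, each completed to a probability measure by an atom at infinity. By (A.12),

$$G(z)=N^{-\beta/2}\,e^{-z}\,\frac{\eta}{z+\eta}\,N^{-\alpha/(z+\eta)}.$$

On the disc of (2.7), $\operatorname{Re}\{1/(z+\eta)\}\ge1/(2v_U+4\eta)$ for large $N$. Hence $|G(z)|\le N^{-(\gamma_U+3\eta)/2}$ there, and Theorem 2 applies with $a=1$.

Put $T'=TN/\bar\Sigma$, so that $T'\to T$. Under either prior, $\theta_T(p)$ differs from $N^{-1}\sum_i(1-e^{-T'\lambda_i})$ by at most $T|\Sigma-\bar\Sigma|/\bar\Sigma$. By (A.2), this is $O_P(N^{-1/2+o(1)})$. Before conditioning, the latter average has variance $O(1/N)$, and its two means differ by

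$$\frac{k'}N\int_\rho^{\rho+T'}G(z)\,dz+O(1/N).$$

Here $\rho=\delta<\eta$, so the range of integration contains $[T-\eta,T]$ for large $N$. Since $G$ is positive on the positive axis, the difference is at least $cN^{-\beta/2-\alpha/T}$. This dominates the fluctuations, because $\beta/2+\alpha/T<1/2$. The two-prior argument and Jensen's inequality give mean squared error at least $c'N^{-\beta-2\alpha/T}$.

*Lower bound when $\psi(T)=1$.* Take $N$ animals of probability $q/N$ each, and one of probability $1-q$, with fixed marks. Compare $q=1/2+1/(4\sqrt N)$ with $q=1/2$. Even for $N$ complete records, the Kullback–Leibler divergence is at most $1/4$. The values $\theta_T=1-e^{-Tq}+O(1/N)$ differ by order $N^{-1/2}$. Le Cam's two-point bound gives mean squared error at least $c/N$. □
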